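# Limits of convex and continuous learning for robust prediction in saturating recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Galtier and Wainrib showed that, for slow stimuli, STDP and homeostatic plasticity descend a convex function whose zeros are the networks reproducing the stimulus. We ask whether learning of this kind can also produce a predictor that tolerates an imperfect cue. We consider networks without hidden neurons, whose sigmoid is odd, linear near zero and constant far from zero.

For each large weight scale $\Lambda$, we construct a family of periodic stimuli. Each is an attracting cycle of a network that tolerates cue errors of order $1/\Lambda$ forever. Yet every rule whose result depends continuously on the stimulus fails on some of them, within one membrane time constant, for cue errors as small as $e^{-c\Lambda}$. The gradient descent achieves $e^{-C\Lambda}$ on this family, so the bound is sharp up to the constant in the exponent. When $\Lambda$ equals the number $n$ of neurons and the sigmoid is efficiently computable, reaching tolerance $e^{-cn}$ is also NP-hard. In these examples the correlation matrix of the firing rates has rank $n-1$. At rank $n$, the gradient descent recovers the generating network.

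## 1 Introduction

A recurrent network predicts a stimulus if, once cued with its present state, it spontaneously follows its future. Since a cue is never exact, the prediction is useful only if it survives small errors.

Learning by direct comparison of trajectories is hampered by bifurcations (Doya, 1992; Eisenmann et al., 2023). A classical remedy is to evaluate the network along the target (Williams and Zipser, 1989). Galtier and Wainrib (2012) gave this idea a biological form. They compare the vector fields of the network and of the stimulus through a convex function $H$ of the connectivity, and show that STDP with homeostatic plasticity approximates its gradient descent for slow stimuli. If the stimulus comes from a network of the same type and the firing rates have an invertible correlation matrix, the descent recovers that network, with all its robustness. Otherwise $H$ has many zeros, and fitting a target need not make it stable (Rivkind and Barak, 2017). One may hope to select a robust zero with an additional convex penalty or plasticity term.

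Known lower bounds do not exclude this. Hardness results for training, such as that of Blum and Rivest (1992), use hidden units. Simchowitz et al. (2025) prove exponential amplification of errors in imitation learning, but their learner does not know the plant. They note that possibly inefficient procedures avoid the problem when the plant is known. In control theory, stabilization by a static gain is NP-hard for several plants (Toker and Özbay, 1995; Blondel and Tsitsiklis, 1997) and, by recent work, for a single one (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026; Liu, 2026). Sets of structured stabilizing gains can also have exponentially many components (Feng and Lavaei, 2020). Those problems prescribe the plants and the form of the feedback. Here every neuron is observed, all $n^2$ weights are free, and the data are one noiseless cycle.

This letter shows that robust selection is nevertheless impossible for continuous rules and, unless P = NP, for polynomial-time rules. The results are worst-case, and concern networks without hidden neurons whose sigmoid is odd, linear near zero and constant far from zero. The stimuli we construct determine the connectivity except in one presynaptic direction. Any matrix that predicts them with even exponentially small tolerance must encode a solution of a Boolean formula in the signs of the synapses leaving one neuron.

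Section 2 defines tolerance. Section 3 constructs the stimuli. Section 4 relates their predictors to Boolean assignments and proves the two main theorems.

## 2 Prediction from an imperfect cue

### 2.1 Set-up

After rescaling time and weights so that the decay constant is 1, the network of Galtier and Wainrib is

$$\dot v=-v+WS(v),\qquad v\in\mathbb R^n. \tag{1}$$

Throughout, $S$ acts entrywise and is odd, nondecreasing and Lipschitz. We assume that, for some $x_0>0$ and some integer $x_1$,

$$S(x)=x\quad (|x|\le x_0),\qquad S(x)=1\quad (x\ge x_1). \tag{2}$$

Examples are the saturated linear function and smooth sigmoids arbitrarily close to $\tanh$. A neuron is *saturated* when $|v_i|\ge x_1+1$. An error of at most 1 then leaves its output unchanged.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm and $\mathbf e_j$ for the basis vectors. The letters $c,C$ denote positive constants that depend only on $S$ and may change from line to line. A matrix is *Hurwitz* if its eigenvalues have negative real parts.

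For a $\tau$-periodic stimulus $u$, set

$$H_u(W)=\frac12\int_0^\tau\|-u+WS(u)-\dot u\|_2^2\,dt,\qquad \Sigma_u=\int_0^\tau S(u)S(u)^\top dt .$$

If $u$ solves (1) with a matrix $W^0$, the gradient descent of $H_u$ started at zero is

$$W(t)=W^0\big(\mathrm{Id}-e^{-t\Sigma_u}\big). \tag{3}$$

It converges to $W^0$ whenever $W^0$ vanishes on $\ker\Sigma_u$, and in particular when $\Sigma_u$ is invertible.

### 2.2 Predictors and generators

The definitions involve three positive constants $r,c_0,C_0$. They depend only on $S$ and are fixed in Section 4.

A matrix $W$ *predicts $u$ with tolerance $\rho$* if, for every time $t_*$ and every solution $v$ of (1),

$$|v(t_*)-u(t_*)|\le\rho\quad\Longrightarrow\quad |v(t)-u(t)|\le r\ \text{ for } t_*\le t\le t_*+1 .$$

Let $\mathcal P(u,\rho)$ be the set of these matrices. They may have arbitrarily large entries and need not be zeros of $H_u$.

We ask much more of the network producing the stimulus. A *$\Lambda$-generator* of $u$ is a matrix with the following properties.

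- Its entries are bounded by $C_0\Lambda$, and $u$ is a solution of (1).
- If $\rho\le r/(C_0\Lambda)$, a solution that is within $\rho$ of $u$ at some time stays within $C_0\Lambda\rho$ of $u$ at all later times. It also converges exponentially to a time shift of $u$.

## 3 A stimulus that encodes a formula

The network has three parts. An autonomous *clock* drives *triggers*, which steer a *core* through a sequence of rest states. In some of these states a few core neurons sit at zero while all other neurons are saturated. Errors then obey a small linear system, which we call a test.

### 3.1 Constraints and tests

A *constraint* on a sign vector $\omega\in\{-1,1\}^d$ is an inequality

$$\sum_{i\in\sigma}\gamma_i\omega_i\le\frac32,\qquad\text{where } |\sigma|\in\{1,3\},\quad \sum_{i\in\sigma}|\gamma_i|\le3 .$$

It is a *clause* if $|\gamma_i|=3/|\sigma|$ for all $i\in\sigma$. A clause holds exactly when $\gamma_i\omega_i<0$ for some $i\in\sigma$, so clauses express 3-SAT. Fix a list of constraints, and let $N$ be their number plus $d$.

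Let $\Gamma\ge10$ be an integer, chosen in Section 4.1.1. The index set $I$ contains the variables $1,\dots,d$, an index $0$, and the following *auxiliary* indices:

- two helpers $i',i''$ for each variable $i$;
- one relay for each constraint;
- five references $\pi_s$, $s\in\mathbb Z/5$.

Each auxiliary index $j$ has two partners $j^+,j^-$. These are $\pi_{s+1},\pi_{s+2}$ if $j=\pi_s$, and $\pi_0,\pi_1$ otherwise.

Define $A\in\mathbb R^{I\times I}$ by $A_{00}=\Gamma$ and $A_{jj}=-1$ for $j\ne0$. The table lists the subsets $T\subset I$ that we call *tests*, together with the off-diagonal entries of $A$. All other entries are zero.

| Type | Test $T$ | Off-diagonal entries |
|---|---|---|
| 1 | $\{0\}$ | none |
| 2 | $\{j,j^+\}$ and $\{j,j^-\}$, for $j$ auxiliary | $A_{j^\pm j}=-1\mp\Gamma$ |
| 3 | $\{i,i',i''\}$, for $i$ a variable | $A_{i'i}=1,\ A_{i''i'}=10,\ A_{ii''}=-17/20$ |
| 4 | $\sigma\cup\{o\}$, for a constraint with relay $o$ | $A_{oi}=-1-\gamma_i$ for $i\in\sigma$ |

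Each principal block $A_T$ has only the off-diagonal entries listed for that test.

### 3.2 The clock and the triggers

Let $G=200(x_1+1)$ and $m\ge20$. The clock is the ring of $m$ neurons

$$\dot q_k=-q_k+GS(q_{k-1}),\qquad q_{k+m}=-q_k . \tag{4}$$

We analyze it through exponentials of switching times, in the spirit of Glass and Pasternack (1978).

The function $\beta(t)=S(G(1-e^{-t}))$ equals $\operatorname{sign}t$ for $|t|\ge0.01$. Put $2\phi=\int e^t\,d\beta(t)$, so that $|\ln\phi|\le0.01$. Integration by parts gives

$$\int_{t'}^{t''}e^t\beta(t-s)\,dt=e^{t'}+e^{t''}-2\phi e^s\qquad (t'\le s-0.01,\ \ t''\ge s+0.01). \tag{5}$$

The function $2\phi e^{-\Delta}-1-e^{-m\Delta}$ changes sign on $[0.6,0.8]$ and has derivative below $-1/2$ there. Let $\Delta$ be its zero. Define

$$q(t)=Ge^{-t}\int_{-m\Delta}^te^s\beta(s+\Delta)\,ds\qquad(-m\Delta\le t\le0).$$

By (5), $q$ vanishes at both ends, so it extends continuously by $q(t+m\Delta)=-q(t)$. Using (5) and $|\dot q|\le2G$, we get

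$$\begin{aligned}q(t)&=G(1-e^{-t})&&\text{on }[-\Delta+0.01,\ (m-1)\Delta-0.01],\\ q(t)&\le-G/2&&\text{on }[-3\Delta,\ -\Delta+0.01].\end{aligned}\tag{6}$$

Hence $S(q)=\beta$ on $[-(m-1)\Delta,\Delta]$, and $q_k(t)=q(t-k\Delta)$ solves (4) with period $\tau=2m\Delta$. The clock neurons switch one at a time. All of them are saturated on the intervals $\Omega_k=[k\Delta+0.2,\ k\Delta+0.4]$.

Let $0<h\le1$ and $s\in\Omega_k$. Write $e^s=(1-\chi)e^{k\Delta}+\chi e^{(k+1)\Delta}$, so that $0.1<\chi<1$. The *trigger centered at $s$* is

$$g=\frac{(1-\chi)q_k+\chi q_{k+1}}h,\qquad\text{which solves}\quad \dot g=-g+\frac Gh\big[(1-\chi)S(q_{k-1})+\chi S(q_k)\big].$$

By (6), $hg=G(1-e^{s-t})$ on $[k\Delta+0.01,\ (k+m-1)\Delta-0.01]$, and $hg\le-0.04\,G$ on $[(k-1)\Delta-0.01,\ k\Delta+0.01]$. These two intervals make up half a period. The trigger is therefore saturated at every time whose distance to $s+m\Delta\mathbb Z$ is at least $h/16$. Its output passes from $-1$ to $1$ around $s$.

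### 3.3 The core

The core consists of $I$ and three further neurons $a,b_1,b_2$. Its internal weights are

$$W^0_{ij}=\delta_{ij}+\Lambda A_{ij},\qquad W^0_{aj}=-\Lambda\qquad(i,j\in I), \tag{7}$$

and zero otherwise. Write $F(x)=-x+W^0_{\rm core}S(x)$. Set $R=3x_1+6$ and $h=h_0/\Lambda$, where $h_0$ is a small constant chosen below. We take $\Lambda\ge1$ large enough that $7h\le0.1$.

**Moves.** A *move* takes the core from a state $x^-$ to a state $x^+$, both with entries in $\{-R,0,R\}$, during an interval of length $h$. We write this interval as $[0,h]$. A coordinate is *idle* if its initial and final values agree and are nonzero. In our moves, at most seven coordinates are not idle.

Each move has two triggers $g_1,g_2$ of its own, centered at $h/16$ and $15h/16$. Put

$$\psi_i=\frac{1+S(g_i)}2,\qquad \Psi(t)=\frac{\int_0^t(\psi_1-\psi_2)}{\int_0^h(\psi_1-\psi_2)},\qquad \bar x(t)=x^-+\Psi(t)(x^+-x^-),$$

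$$f(t,x)=F(x)-(1-\psi_2(t))F(x^-)-\psi_2(t)F(x^+).$$

The function $\psi_1-\psi_2$ takes values in $[0,1]$ and equals 1 on $[h/8,7h/8]$. Consider the equation

$$x(t)=\bar x(t)+\int_0^tf(s,x(s))\,ds-\Psi(t)\int_0^hf(s,x(s))\,ds. \tag{8}$$

On continuous paths within distance 1 of $\bar x$, the idle coordinates are saturated. So $f$ is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz in $x$, with $C$ independent of $N$ and $h_0$. Fix a rational $h_0\le1/(4C)$. The right side of (8) is then a contraction of this set of paths, with ratio at most $1/2$.

Its fixed point goes from $x^-$ to $x^+$. Differentiating (8) gives

$$\dot x=F(x)-F(x^-)+\psi_1y_1+\psi_2y_2, \tag{9}$$

where

$$y_1=\frac{x^+-x^--\int_0^hf}{\int_0^h(\psi_1-\psi_2)},\qquad y_2=F(x^-)-F(x^+)-y_1 .$$

Both vectors are bounded by $C\Lambda$. Since $\Psi\le1/3$ before $h/4$ and $\Psi\ge2/3$ after $3h/4$, we also have the following property.

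> **Crossing property.** A coordinate that moves from $\mp R$ to $\pm R$ is saturated on $[h/8,h/4]$ and on $[3h/4,7h/8]$, with opposite signs. The clock, all triggers and the idle coordinates are saturated throughout $[h/8,7h/8]$.

**Episodes.** The core starts at $-R\mathbf 1$, where $\mathbf 1$ is the vector of ones, and is at rest between moves. For each test $T$ it goes through an *episode* made of the following consecutive steps.

1. Move the coordinates in $T$ to 0.
2. Move $(a,b_1,b_2)$ to $(0,0,0)$, and then to $(0,R,-R)$.
3. Rest for a time $1/10$. This is the *hold* of $T$.
4. Move $(a,b_1,b_2)$ to $(0,-R,R)$, then to $(0,0,0)$, then to $(-R,-R,-R)$.
5. Move the coordinates in $T$ back to $-R$.

Next, for each $j\in I$, an episode with a single move *flips* $j$ from $-R$ to $R$. A last episode flips $a,b_1,b_2$ together, which brings the core to $R\mathbf 1$.

There are $N'\le CN$ episodes. We place the $k$-th at the start of $\Omega_{kL}$ and take $m=(N'+1)L$. The constant integer $L\ge20$ is chosen in Section 4.1.2. Episodes are at least $L/2$ apart.

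The sums $y_1+y_2$ telescope from one move to the next. Thus, on all of $[0,m\Delta]$,

$$\dot x=F(x)-F(-R\mathbf 1)+\sum_g\psi_gy_g,\qquad\text{and}\qquad \sum_gy_g=2F(-R\mathbf 1),$$

where the sums run over all triggers. It follows that $\dot x=F(x)+\frac12\sum_gy_gS(g)$, which has the form (1). Since the vector field is odd, the solution continues by $x(t+m\Delta)=-x(t)$.

Clock, triggers and core together form our stimulus $u$. It solves (1) with a matrix $W^0$ whose entries are bounded by $C\Lambda$ and whose columns $a,b_1,b_2$ vanish. We record three further facts.

- The size $n\le CN$ and the period $\tau\le2n$ depend neither on $\Lambda$ nor on the coefficients $\gamma_i$.
- Both $u$ and $W^0$ depend continuously on the $\gamma_i$, because (8) is a uniform contraction.
- At most eight neurons are unsaturated at any time.

### 3.4 The unobserved direction

Let us show that

$$\ker\Sigma_u=\mathbb R\nu,\qquad \nu=\mathbf e_a-\tfrac12(\mathbf e_{b_1}+\mathbf e_{b_2}). \tag{10}$$

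The kernel consists of the vectors $z$ with $z^\top S(u(t))=0$ for all $t$. For $z=\nu$, this identity is clear at rest and during moves of coordinates in $I$.

During a move of $(a,b_1,b_2)$, the contraction (8) preserves the paths whose coordinates in $I$ are constant and equal to those of $x^-$. The fixed point is therefore such a path. The three remaining coordinates then solve the same scalar problem, which is linear in the endpoints. Either the three paths coincide, or $x_a=0$ and $x_{b_1}=-x_{b_2}$. In both cases $\nu^\top S(u)=0$.

Conversely, let $z$ be in the kernel. Each clock neuron switches alone, so its coefficient vanishes. The crossing property, applied to the flips, gives $z_j=0$ for $j\in I$ and $z_a+z_{b_1}+z_{b_2}=0$. Applied to the first move of step 4, it gives $z_{b_1}=z_{b_2}$. After subtracting a multiple of $\nu$, only trigger coefficients remain. These vanish because the triggers switch one at a time.

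## 4 Link between predictors and assignments

### 4.1 Three technical results

#### 4.1.1 Stable tests encode signs

For $\alpha\in\mathbb R$ and $w,K\in\mathbb R^I$, define

$$J_T(A,w,\alpha,K)=\begin{pmatrix}-\alpha&-w_T^\top\\ K_T&A_T\end{pmatrix}.$$

Encoding a Boolean variable by a disconnected range of stabilizing gains is an idea from the control literature cited in the introduction. We prove a version with blocks of bounded size and a margin independent of $N$.

**Lemma 1.** *There are absolute constants $\Gamma,\alpha_0,\eta>0$ with the following properties.*

*(a) If $\omega$ satisfies all constraints, there is $K$ with $|K|\le C$ and $\operatorname{sign}K_i=\omega_i$ for $1\le i\le d$, such that $\|e^{tJ_T(A,\mathbf 1,\alpha_0,K)}\|\le Ce^{-ct}$ for all tests $T$ and all $t\ge0$.*

*(b) Let $(\tilde A,\tilde w)$ be entrywise within $\eta$ of $(A,\mathbf 1)$, and let $\alpha,K$ be arbitrary. If every $J_T(\tilde A,\tilde w,\alpha,K)$ is Hurwitz, then $K_1,\dots,K_d$ are nonzero and their signs satisfy every clause.*

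*Proof.* For $\alpha>0$, put $k=K/\alpha$ and $D_T(\lambda)=\det(\lambda-A_T)$. The Schur complement formula gives

$$\frac1\alpha\det(\lambda-J_T)=\frac\lambda\alpha D_T+Q_T,\qquad Q_T=D_T+w_T^\top\operatorname{adj}(\lambda-A_T)\,k_T . \tag{11}$$

We first compute $Q_T$ for the unperturbed data $(A,\mathbf 1)$. For type 1, it is $\lambda-\Gamma+k_0$. For type 4,

$$Q_T=(\lambda+1)^{|\sigma|-1}\Big[\lambda^2+\Big(2+k_o+\sum_{i\in\sigma}k_i\Big)\lambda+1+k_o-\sum_{i\in\sigma}\gamma_ik_i\Big]. \tag{12}$$

The same formula covers type 2, with $\sigma=\{j\}$, $o=j^\pm$ and $\gamma_j=\pm\Gamma$.

For type 3, $D_T=(\lambda+1)^3+17/2$. Column $i$ of the adjugate has entries $(\lambda+1)^2$, $\lambda+1$ and $10$. So when $k_{i'}=k_{i''}=0$,

$$Q_T=\lambda^3+(3+k_i)\lambda^2+(3+3k_i)\lambda+\tfrac{19}2+12k_i . \tag{13}$$

The Routh–Hurwitz determinant of this cubic is

$$(3+k_i)(3+3k_i)-\tfrac{19}2-12k_i=3k_i^2-\tfrac12. \tag{14}$$

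*Proof of (b).* Given $\Gamma$, choose $\eta\le1/\Gamma$ so small that the perturbation changes each coefficient of each affine function $k\mapsto Q_T(0)$ by at most $1/\Gamma$. This choice is independent of the constraints, since the blocks have size at most four and entries bounded by $\Gamma+1$.

The trace of the type 1 test is negative, so $\alpha>\Gamma-1$. By (11), the perturbed values $Q_T(0)$ are then positive for all tests.

For an auxiliary index $j$, use the type 2 test whose sign is that of $k_j$. By (12),

$$(\Gamma-1)|k_j|\le2+2\max(|k_{j^+}|,|k_{j^-}|).$$

Partners are auxiliary too. Taking the maximum over $j$ gives $|k_j|\le2/(\Gamma-3)$ for every auxiliary index.

Suppose that $|k_i|\le2/5$ for some variable. For its type 3 test, (11) is a quartic $p_4\lambda^4+\dots+p_0$ with $p_4>0$. The coefficients $p_3,\dots,p_0$ are within $O(1/\Gamma)$ of those of (13). The Routh–Hurwitz criterion requires positive coefficients and $p_3p_2p_1>p_4p_1^2+p_3^2p_0$, hence $p_2p_1>p_3p_0$. But (14) gives

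$$p_2p_1-p_3p_0\le-\tfrac1{50}+O(1/\Gamma),$$

which is negative for large $\Gamma$. Thus $|k_i|>2/5$ for every variable.

Finally, suppose a clause is violated, so that $\gamma_ik_i>0$ for all $i\in\sigma$. Its test has

$$Q_T(0)\le1-\tfrac25\cdot3+O(1/\Gamma),$$

which is again negative for large $\Gamma$. This proves (b) and fixes $\Gamma$ and $\eta$.

*Proof of (a).* Take $k_0=2\Gamma$, $k_i=\omega_i/2$ for the variables, and $k_j=0$ for the auxiliary indices. Every $Q_T$ then has all its roots in the open left half-plane:

- types 1 and 2 give $\lambda+\Gamma$ and $(\lambda+1)^2$;
- for type 3, the coefficients are positive and (14) equals $1/4$;
- for type 4, the last two coefficients of the quadratic are at least $1/2$ and $1/4$.

As $\alpha\to\infty$ with $k$ fixed, $|T|$ roots of (11) converge to those of $Q_T$. The trace shows that the remaining root is $-\alpha+O(1)$. The possible pairs $(A_T,k_T)$ range over a fixed compact set, so one value $\alpha_0$ makes all the $J_T$ Hurwitz, with $K=\alpha_0k$. Compactness also gives the uniform exponential bound. ∎

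#### 4.1.2 An assignment gives a generator

**Lemma 2.** *If some $\omega$ satisfies all constraints, then $u$ has a $\Lambda$-generator.*

*Proof.* Take $K$ from Lemma 1(a), and set

$$W^\omega=W^0+\ell\nu^\top,\qquad \ell_a=1-\Lambda\alpha_0,\qquad \ell_j=\Lambda K_j\ \ (j\in I),$$

with all other entries of $\ell$ equal to zero. By (10), $u$ solves (1) with $W^\omega$. The entries are bounded by $C\Lambda$, and the clock and trigger equations are unchanged. Let $v$ start within $\rho\le c/\Lambda$ of $u$. We follow the error through the three parts.

*The clock.* We show that its error stays below $C\rho$, and that it converges exponentially to the wave shifted by some $|\vartheta|\le C\rho$, with $C$ independent of $m$.

The Lipschitz constant of (4) does not depend on $m$, so errors grow by a bounded factor over a time $\Delta$. It is therefore enough to consider the times $t_k=(k+\frac12)\Delta$. By the symmetry of the ring, we may start at $t_0$. Write the perturbed clock as

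$$\tilde q_j(t_0)=G(1-E_je^{-t_0}),\qquad 2-m\le j\le1 .$$

By (6), $|E_j-e^{j\Delta}|\le C\rho$.

For a small error, neurons $2-m,\dots,0$ keep the output 1 on $[t_0,t_1]$. So the formula $\tilde q_j(t)=G(1-E_je^{-t})$ persists for $3-m\le j\le1$, and neuron 1 has output $\beta(t-\ln E_1)$. Integrating the equation of $\tilde q_2=-\tilde q_{2-m}$ with (5) gives $\tilde q_2(t_1)=G(1-E_2e^{-t_1})$, where $E_2=2\phi E_1-E_{2-m}$. As long as the error remains small, this step repeats:

$$\tilde q_j(t_k)=G(1-E_je^{-t_k})\quad(k+2-m\le j\le k+1),\qquad E_j=2\phi E_{j-1}-E_{j-m}\quad(j\ge2).$$

Put $E_j=(1+\zeta_j)e^{j\Delta}$ and $\mu=e^{-m\Delta}$. The recurrence becomes

$$\zeta_j-\zeta_{j-1}=\mu(\zeta_{j-1}-\zeta_{j-m}).$$

Note that $m^2\mu<1/2$. For $2\le j\le m$ we have $\mu|\zeta_{j-m}|\le C\rho e^{-j\Delta}$, so $|\zeta_j|\le C(1+\mu)^m\rho\le C\rho$. For $j>m$, each increment is at most $m\mu$ times the largest of the preceding $m-1$ increments. The increments with $km<j\le(k+1)m$ are thus at most $C\rho(m\mu)^k$.

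It follows that $|\zeta_j|\le C\rho$ for all $j\ge1$, and that $\zeta_j$ converges geometrically to some $\zeta_\infty$. By induction, the error remains below $C\rho$ and the recurrence holds forever. The limiting shift is $\vartheta=\ln(1+\zeta_\infty)$.

*The triggers.* They are leaky integrators of the clock outputs, with weights at most $C\Lambda$. Their errors therefore stay below $C\Lambda\rho\le1$. The resulting error in the input to the core vanishes outside moves, and is at most $C\Lambda^2\rho$ during moves.

*The core.* Let $\varepsilon$ be its error, and argue as long as $|\varepsilon|\le\min(x_0,1)$. Between episodes, $\dot\varepsilon=-\varepsilon$.

During a move, at most seven core outputs are perturbed, so $|\dot\varepsilon|\le C\Lambda|\varepsilon|+C\Lambda^2\rho$. This lasts for a time $h_0/\Lambda$.

During the hold of $T$, the vector $z=(\varepsilon_a,\varepsilon_T)$ satisfies exactly

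$$\dot z=\Lambda J_T(A,\mathbf 1,\alpha_0,K)\,z .$$

Every other coordinate satisfies $|\dot\varepsilon_j+\varepsilon_j|\le C\Lambda|z|$. By Lemma 1(a), both $|z(t)|$ and $\int_s^t\Lambda|z|$ are at most $C|z(s)|$ for $s\le t$ in the hold.

An episode contains at most seven moves and one hold. Hence, for $s\le t$ in the same episode,

$$|\varepsilon(t)|\le C_1\big(|\varepsilon(s)|+\Lambda\rho\big), \tag{15}$$

where $C_1$ does not depend on $L$. Choose $L$ with $C_1e^{-L/2}\le1/2$. Iterating (15) gives $|\varepsilon|\le C\Lambda\rho$ for all time. For $\rho\le c/\Lambda$, this justifies the assumption on $\varepsilon$.

Since $|\dot u|\le C\Lambda$, the solution $v$ also stays within $C\Lambda\rho$ of $u(\cdot-\vartheta)$. Relative to that solution, the clock and trigger errors decay exponentially. Estimate (15) holds with $\Lambda\rho$ replaced by a constant times the largest trigger error during the episode. So the core error decays exponentially as well. ∎

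#### 4.1.3 A predictor gives an assignment

We now fix

$$r=\min(x_0,\ 1/2,\ \eta h_0/32),\qquad c_0=\eta/40 .$$

**Lemma 3.** *Let $W$ be any matrix in $\mathcal P(u,e^{-c_0\Lambda})$. Then $W_{1a},\dots,W_{da}$ are nonzero and their signs satisfy every clause.*

*Proof.* We first show that prediction fixes the columns of $W$ indexed by $I$, up to a small relative error.

Consider an interval of length $h/8$ on which all neurons of $u$ are saturated, with output vector $\mathbf s$. Cue the network exactly at the beginning of the interval. The error $\varepsilon=v-u$ stays below $r$, so $S(v)=\mathbf s$ and

$$\dot\varepsilon=-\varepsilon+(W-W^0)\mathbf s .$$

Consequently $|(W-W^0)\mathbf s|\le r/(1-e^{-h/8})\le16r/h$. By the crossing property, the flip of $j\in I$ contains two such intervals whose output vectors differ by $2\mathbf e_j$. Therefore

$$|(W-W^0)\mathbf e_j|\le16r/h\le\eta\Lambda/2\qquad(j\in I). \tag{16}$$

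Define

$$\hat A=\frac{W_{I\times I}-\mathrm{Id}}\Lambda,\qquad \tilde w_j=-\frac{W_{aj}}\Lambda,\qquad \hat\alpha=\frac{1-W_{aa}}\Lambda,\qquad K_j=\frac{W_{ja}}\Lambda,$$

and $\hat J_T=J_T(\hat A,\tilde w,\hat\alpha,K)$.

At the beginning of the hold of $T$, compare the exact cue with a cue perturbed by at most $e^{-c_0\Lambda}$ on $\{a\}\cup T$. Both solutions stay within $r$ of $u$. Their coordinates in $\{a\}\cup T$ thus remain in the linear part of $S$, and all their other outputs agree. On $\{a\}\cup T$, their difference solves $\dot z=\Lambda\hat J_Tz$ exactly, whatever the size of $W$. This difference stays below $2r\le1$, so

$$\|e^{\Lambda\hat J_T/10}\|\le e^{c_0\Lambda}.$$

Every eigenvalue of $\hat J_T$ therefore has real part at most $10c_0=\eta/4$. It follows that

$$\hat J_T-\tfrac\eta2\mathrm{Id}=J_T\big(\hat A-\tfrac\eta2\mathrm{Id},\ \tilde w,\ \hat\alpha+\tfrac\eta2,\ K\big)$$

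is Hurwitz for every test. By (7) and (16), Lemma 1(b) applies. ∎

### 4.2 Main results

We take $C_0$ large enough for Lemma 2 and for the bounds below. The first theorem is unconditional. In the spirit of Smale (1987), it uses topology to force an algorithm to branch.

**Theorem 1.** *Let $S$ be as in Section 2.1, let $d\ge1$, and let $\Lambda\ge C_0$. There is a continuous family $(u_\theta)_{\theta\in[0,1]^d}$ of $\tau$-periodic stimuli in $\mathbb R^n$, where $n\le C_0d$ and $\tau\le2n$ do not depend on $\Lambda$, with the following properties.*

*(i) Each $u_\theta$ has a $\Lambda$-generator, and $\Sigma_{u_\theta}$ has rank $n-1$.*

*(ii) Let $\mathcal G\subset[0,1]^d\times\mathbb R^{n\times n}$ be compact. Suppose that each fiber $\mathcal G_\theta$ is a nonempty subset of $\mathcal P(u_\theta,e^{-c_0\Lambda})$. Then some fiber has at least $d+1$ connected components. In particular, no continuous map $\theta\mapsto W_\theta$ satisfies $W_\theta\in\mathcal P(u_\theta,e^{-c_0\Lambda})$ for all $\theta$.*

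*(iii) The gradient descent of $H_{u_\theta}$ started at zero has a limit that is continuous in $\theta$ and belongs to $\mathcal P(u_\theta,e^{-C_0\Lambda})$.*

*Proof.* Apply Section 3 to the $2d$ constraints

$$3(1-\theta_i)\,\omega_i\le\tfrac32,\qquad -3\theta_i\,\omega_i\le\tfrac32\qquad(1\le i\le d).$$

(i) The constraints hold if $\omega_i=1$ when $\theta_i\ge1/2$ and $\omega_i=-1$ otherwise. Lemma 2 and (10) give the claim.

(ii) By Lemma 3, the vector $(\operatorname{sign}W_{ia})_{1\le i\le d}$ belongs to $\{-1,1\}^d$ and is locally constant on $\mathcal G$. Let $X_\omega$ be the set of $\theta$ whose fiber contains a matrix with sign vector $\omega$. The sets $X_\omega$ are compact and cover the cube.

When $\theta_i=0$, the first constraint on $\omega_i$ is a clause and forces $\omega_i=-1$. When $\theta_i=1$, the second is a clause and forces $\omega_i=1$. Thus no $X_\omega$ meets two opposite faces.

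Lebesgue's covering theorem states that if finitely many closed sets cover $[0,1]^d$ and none meets two opposite faces, then some point belongs to at least $d+1$ of them (Hurewicz and Wallman, 1941, Chapter IV). The fiber over such a point contains $d+1$ different sign vectors, and so has at least $d+1$ components. The graph of a continuous map is compact and its fibers are points, which gives the last assertion.

(iii) Since $W^0\nu=0$, equations (3) and (10) show that the limit is $W^0$, which is continuous in $\theta$. While the error $\varepsilon$ is at most $r$, at most eight outputs are perturbed, so $|\dot\varepsilon|\le C\Lambda|\varepsilon|$. Gronwall's inequality gives tolerance $re^{-C\Lambda}\ge e^{-C_0\Lambda}$. ∎

A discontinuous algorithm escapes Theorem 1, but it meets a computational obstacle. For an integer $\kappa\ge1$, a *$\kappa$-table* of $u$ lists the values of $u$, in binary and with error at most $n^{-\kappa}$, at the multiples of $n^{-\kappa}$ in $[0,2n]$.

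**Theorem 2.** *Let $S$ be as in Section 2.1. Assume that it can be evaluated at rational points to accuracy $\delta$ in time polynomial in $1/\delta$ and the input length. Fix $\kappa$. Suppose that a polynomial-time algorithm returns a matrix in $\mathcal P(u,e^{-c_0n})$ whenever it is given a $\kappa$-table of a stimulus $u$ in $\mathbb R^n$ such that:*

- *$u$ has period at most $2n$;*
- *$u$ has an $n$-generator;*
- *$\Sigma_u$ has rank $n-1$.*

*Then P = NP.*

*Proof.* Take a 3-SAT formula with three distinct variables in each clause, and apply Section 3. The size $n$ does not depend on $\Lambda$, so we may set $\Lambda=n$. Adding unused variables ensures that $n\ge C_0$.

A $\kappa$-table of $u$ can be computed in polynomial time. Indeed, $\phi$ is obtained from (5) by quadrature, and $\Delta$ by bisection. The clock and the triggers are then given by explicit integrals. The rest states are integer vectors, and each move is obtained by iterating the contraction (8) $O(\log n)$ times on a grid. All functions involved have polynomial bounds and Lipschitz constants. Polynomially fine grids and $O(\log n)$ digits therefore suffice.

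Run the algorithm on this table, stopping it at its time bound. Accept if it returns a matrix whose signs $\operatorname{sign}W_{ia}$ satisfy the formula. An unsatisfiable formula is never accepted. For a satisfiable formula, the three conditions hold by Section 3 and Lemma 2, and Lemma 3 shows that we accept. ∎

### 4.3 Consequences for learning rules

Theorem 1(ii) applies in three ways. We say that a matrix *succeeds* on $u_\theta$ if it belongs to $\mathcal P(u_\theta,e^{-c_0\Lambda})$. Let $B$ be any compact set of matrices.

1. **Loss functions.** Let $\mathcal L(\theta,W)$ be continuous on $[0,1]^d\times B$, and suppose that all its minimizers in $W$ succeed. They form a compact set $\mathcal G$. So for some stimulus, the set of global minimizers has more than $n/C_0$ components. No such loss is convex on a convex $B$.

2. **Averaged plasticity rules.** Let $\dot W=\Phi(\theta,W)$ with $\Phi$ continuous. Suppose that it has an equilibrium in $B$ for each $\theta$, and that all its equilibria in $B$ succeed. For some stimulus, these equilibria form more than $n/C_0$ components.

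3. **Online rules.** Consider a locally Lipschitz system driven by $u_\theta$, with any finite number of auxiliary variables and a fixed initial state. If its solutions exist up to a fixed training time, the weights at that time are continuous in $\theta$. They fail on some stimulus, however long the training. This covers the combination of STDP and homeostatic plasticity, together with any added mechanism of this form.

With $d=1$, the impossibility of continuous learning already holds in a network of fixed size.

## 5 Discussion and conclusion

The convergence result of Galtier and Wainrib is untouched, and our results mark the limit of what can be added to it. For a stimulus produced by a network, an invertible $\Sigma_u$ lets the convex rule inherit all the robustness of that network. One missing dimension is enough to lower the best guarantee of any continuous rule from order $1/\Lambda$ to $e^{-\Theta(\Lambda)}$. On the family of Theorem 1, the plain gradient descent already attains this order.

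The difficulty does not come from a lack of data. Any $\Lambda$-generator of a signal uniformly within $c/\Lambda$ of $u$ predicts $u$ with tolerance of order $1/\Lambda$, by the triangle inequality. The learner therefore need not identify the true network, and the whole difficulty lies in choosing a robust one among those that fit.

In our examples, a single perturbation experiment removes that difficulty. One value of the generator's vector field, at a state with $\nu^\top S(v)\ne0$, determines $W\nu$. Adding the corresponding squared error to $H_u$ gives a strictly convex function whose minimizer is the generator. This suggests a computational role for variability in the stimulus, or for active probing of it.

The results have definite restrictions. They are worst-case statements, and our stimuli contain fast transitions. They concern the amplification of errors over one time constant, which differs from asymptotic stability of the learned cycle. Growing coupling is necessary at this horizon, since a zero of $H_u$ with bounded $\|W\|$ has constant tolerance by Gronwall's inequality. We used assumption (2) to make the tests exactly linear for arbitrarily large learned weights, so $\tanh$ itself is not covered. Finally, the learner has no hidden neurons. It remains open how many are needed before continuous learning can guarantee robust prediction.
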